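# Fast local search for single row facility layout: a short proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Single row facility layout; Local search; Prefix sums

## Abstract

Palubeckis (2015) showed that the interchange and insertion neighborhoods of a single row layout of $n$ facilities can be explored with $O(n^2)$ arithmetic operations. The flows are symmetric, while the clearances may be unequal and asymmetric. We give a short proof in the same generality. A move cuts the row into at most five blocks and translates each of them rigidly, so the new cost can be read from one table of prefix sums. The same argument covers both neighborhoods, with no move-specific gain formulas or update rules. Generating the table row by row allows either neighborhood to be explored, in a fixed order, with $O(n)$ working memory.

## 1. Introduction

The speed of local search over permutations depends largely on how quickly a neighboring solution can be evaluated. We consider this question for the *single row facility layout problem* (SRFLP). An instance consists of $n$ facilities of lengths $L_1,\dots,L_n$, a symmetric flow matrix $W=(w_{ij})$, and a clearance matrix $\Gamma=(\gamma_{ij})$, which need not be symmetric. When facility $j$ stands immediately to the right of facility $i$, their centers are at distance

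$$h_{ij}=L_i/2+\gamma_{ij}+L_j/2 .$$

Writing $p(k)$ for the facility in position $k$, we seek a permutation $p$ that minimizes

$$F(p)=\sum_{k<l} w_{p(k)p(l)}\sum_{m=k}^{l-1}h_{p(m)p(m+1)}. \tag{1}$$

The problem arises in placing rooms along a corridor (Simmons, 1969) and machines along a vehicle track (Heragu & Kusiak, 1988).

Two kinds of move are in common use. An *interchange* swaps two facilities, and an *insertion* takes one facility to another position. The *gain* of a move from $p$ to $q$ is $F(q)-F(p)$. Computing all gains directly from (1) takes $O(n^4)$ time. Kothari and Ghosh (2013) reduced this to $O(n^3)$ for the problem without clearances, and Palubeckis (2015) reached $O(n^2)$ with general clearances. His proof follows the flow across each cut of the row. It derives three sets of gain formulas, through five, five and three cases, and supplies routines for updating the auxiliary data after a move. Gain computations based on auxiliary vectors and matrices are also used by Palubeckis (2017) and, following him, by Pammer and Sinnl (2025). The latter authors additionally split the objective according to whether facilities lie before, inside or after a window, in order to optimize the window exactly.

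Our tools are well known in other settings. Evaluating a neighbor as a concatenation of a few preprocessed blocks is standard in vehicle routing (Kindervater & Savelsbergh, 1997; Vidal, Crainic, Gendreau, & Prins, 2014) and in scheduling (Ergun & Orlin, 2006; Kramer & Subramanian, 2015). Two-dimensional prefix sums are the summed-area tables of Crow (1984). Tromble (2009) uses a related recurrence for block moves in the linear ordering problem, where the cost of a pair depends only on its order. In the SRFLP this cost also depends on distance. The observation that lets the tools apply is that the cost between two rigid blocks, once their order is fixed, is an affine function of their relative shift.

The purpose of this paper is to prove the following theorem from that observation. Time is measured in arithmetic operations, comparisons and array accesses. Working memory is the number of values stored in addition to the input.

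**Theorem.** *Let $W$ be symmetric, let the lengths and clearances be arbitrary, and let $p$ be any permutation. The following statements hold for both the interchange and the insertion neighborhood of $p$.*

*(a) After $O(n^2)$ preprocessing, the gain of any move can be computed in $O(1)$ time, with the moves taken in any order. A complete local search iteration, which performs a best move or certifies local optimality, takes $O(n^2)$ time.*

*(b) With the moves taken in a suitable fixed order, such an iteration takes $O(n^2)$ time and $O(n)$ working memory.*

Part (a) gives the guarantees of the procedures NE1 and NE2 of Palubeckis (2015, Propositions 2–5). For insertions, part (b) gives those of his procedure NE3 (Propositions 6 and 7). His interchange procedure stores $n\times n$ matrices, so part (b) for interchanges is a small addition.

Section 2 rewrites the objective function in terms of blocks and contains the substance of the proof. Sections 3 and 4 apply it to interchanges and insertions, and Section 5 concludes. Appendix A, which the theorem does not use, gives a short derivation of the explicit gain formulas of Palubeckis.

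## 2. Preliminaries

Name each facility after its current position, so that $p=(1,\dots,n)$. This requires no copying, since the input can be accessed through $p$. The centers of the facilities have coordinates $x_1=0$ and $x_{i+1}=x_i+h_{i,i+1}$.

A *block* is a run $(u,u']=(u+1,\dots,u')$ of consecutive facilities, specified by its endpoints $u$ and $u'$. Empty blocks are discarded. For blocks $I$ and $J$, define their flow and current cost by

$$w_{IJ}=\sum_{\substack{i\in I,\ j\in J\\ i<j}} w_{ij},\qquad f_{IJ}=\sum_{\substack{i\in I,\ j\in J\\ i<j}} w_{ij}(x_j-x_i).$$

Suppose that $q$ is obtained by cutting $p$ into blocks and reordering them. Assign a *shift* $t_I$ to each block, going from left to right in $q$. The first block has shift $0$. If a block $I$ with last facility $i$ is directly followed by a block $J$ with first facility $j$, put

$$t_J=t_I+x_i+h_{ij}-x_j. \tag{2}$$

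Write $I\le J$ if $I=J$ or $I$ precedes $J$ in $p$. For such a pair, let $\varepsilon_{IJ}=-1$ if $J$ precedes $I$ in $q$, and let $\varepsilon_{IJ}=1$ otherwise.

**Proposition 1.** *For every reordering $q$ of blocks of $p$,*

$$F(q)=\sum_{I\le J}\varepsilon_{IJ}\bigl(f_{IJ}+(t_J-t_I)\,w_{IJ}\bigr). \tag{3}$$

**Proof.** Put $y_i=x_i+t_I$ for $i\in I$. Whenever $j$ directly follows $i$ in $q$, we have $y_j-y_i=h_{ij}$. This holds inside a block by the definition of $x$, and between blocks by (2). Thus the $y_i$ are center coordinates for the layout $q$. The distance in $q$ between facilities $i<j$, with $i\in I$ and $j\in J$, is therefore

$$\varepsilon_{IJ}(y_j-y_i)=\varepsilon_{IJ}\bigl((x_j-x_i)+(t_J-t_I)\bigr).$$

Multiply by $w_{ij}=w_{ji}$ and sum over all $i<j$. □

**Proposition 2.** *After $O(n^2)$ preprocessing of $p$, the cost of any permutation given as a list of $m$ blocks of $p$ can be computed in $O(m^2)$ time.*

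**Proof.** Let $z_{ij}$ be the vector $\bigl(w_{ij},\,w_{ij}(x_j-x_i)\bigr)$ for $i<j$, and $(0,0)$ otherwise. The prefix sums $S(u,v)=\sum_{i\le u,\,j\le v}z_{ij}$, for $0\le u,v\le n$, vanish when $u=0$ or $v=0$. The others are computed row by row, in $O(n^2)$ total time, from

$$S(u,v)=S(u-1,v)+S(u,v-1)-S(u-1,v-1)+z_{uv}. \tag{4}$$

For $I=(u,u']$ and $J=(v,v']$, inclusion–exclusion gives

$$(w_{IJ},f_{IJ})=S(u',v')-S(u,v')-S(u',v)+S(u,v). \tag{5}$$

Hence each of the $m$ shifts, and then each of the $m(m+1)/2$ terms of (3), takes constant time. □

## 3. Interchange-based local search

For positions $k<l$, cut the row into five blocks, some possibly empty:

$$p=P\;k\;M\;l\;Q,\qquad P=(0,k-1],\quad M=(k,l-1],\quad Q=(l,n]. \tag{6}$$

Here $k$ and $l$ also denote one-element blocks. Interchanging them produces $P\;l\;M\;k\;Q$. One local search iteration is carried out as follows.

```
EXPLORE(p)
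1. Compute the coordinates x, the table S, and F(p).
2. For each move, in any order, compute F(q) from (2), (3) and (5).
   Remember a move with the smallest value.
3. If that value is less than F(p), apply the move to p.
   Otherwise, report that p is locally optimal.
```

Only $p$ is passed to the next iteration, so there are no auxiliary data to update.

**Example 1.** Take the instance and layout in Example 1 of Palubeckis (2015). After renaming, the lengths are $(8,14,2,6,12)$, the clearances are zero, and the nonzero flows $w_{ij}$ with $i<j$ are

$$w_{12}=3,\quad w_{13}=w_{23}=1,\quad w_{15}=6,\quad w_{25}=4,\quad w_{24}=w_{34}=w_{45}=2.$$

Thus $x=(0,11,19,23,32)$ and $F(p)=386$. Interchanging $2$ and $5$ gives the block order $1,5,M,2$, where $M$ consists of facilities $3$ and $4$. By (2), the respective shifts are $0,-22,-2,20$. The nonzero terms of (3) are listed below.

| $I,J$ | $1,2$ | $1,M$ | $1,5$ | $2,M$ | $2,5$ | $M,M$ | $M,5$ |
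|---|---|---|---|---|---|---|---|
| $f_{IJ}$ | 33 | 19 | 192 | 32 | 84 | 8 | 18 |
| $w_{IJ}$ | 3 | 1 | 6 | 3 | 4 | 2 | 2 |
| $t_J-t_I$ | 20 | −2 | −22 | −22 | −42 | 0 | −20 |
| $\varepsilon_{IJ}$ | 1 | 1 | 1 | −1 | −1 | 1 | −1 |
| Term | 93 | 17 | 60 | 34 | 84 | 8 | 22 |

They sum to $318$. The gain is $-68$, in agreement with the value found there.

**Proposition 3.** *For interchanges, EXPLORE evaluates each move in $O(1)$ time and runs in $O(n^2)$ time.*

**Proof.** By Proposition 2 with $m\le5$, Step 1 takes $O(n^2)$ time and each of the $O(n^2)$ moves in Step 2 takes $O(1)$ time. Step 3 takes $O(n)$ time. □

## 4. Insertion-based local search

### 4.1. Exploration in an arbitrary order

**Proposition 4.** *For insertions, EXPLORE evaluates each move in $O(1)$ time and runs in $O(n^2)$ time.*

**Proof.** In the notation of (6), moving $k$ to position $l$ produces $P\;M\;l\;k\;Q$, and moving $l$ to position $k$ produces $P\;l\;k\;M\;Q$. Both have at most five blocks, so the proof of Proposition 3 applies. □

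This proves part (a) of the theorem.

### 4.2. Exploration with linear memory

If the pairs $k<l$ are examined in order of increasing $k$, most of the table need not be stored.

**Proposition 5.** *For either neighborhood, an iteration can be carried out in $O(n^2)$ time and $O(n)$ working memory.*

**Proof.** The moves associated with $k<l$ use only entries $S(u,v)$ with $u,v\in\{0,k-1,k,l-1,l,n\}$. Since $z_{ij}=(0,0)$ for $i\ge j$, we have $S(u,v)=S(v,v)$ for $u\ge v$, so we may assume $u\le v$. Row $0$ is zero. Any other required entry either lies in row $k-1$ or $k$, or has $u,v\in\{l-1,l,n\}$ and hence $v\in\{u,u+1,n\}$.

Run (4) twice, holding two consecutive rows at a time. In the first pass, save the $O(n)$ entries with $v\in\{u,u+1,n\}$. In the second pass, while rows $k-1$ and $k$ are held, evaluate the moves for all $l>k$ and keep the best move seen so far. Finish with Step 3 of EXPLORE. □

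This proves part (b).

## 5. Conclusions

The quadratic bound for both SRFLP neighborhoods follows from identity (3) and a table of prefix sums. Adjacent facilities, the ends of the row and asymmetric clearances need no separate treatment. Proposition 2 also gives constant-time evaluation, after the same preprocessing, for any other move that reorders a bounded number of blocks. Examples are relocating a segment and exchanging two segments of arbitrary lengths. Our results concern the proof and the asymptotic bounds. We have run no experiments, and specialized gain formulas may well have smaller constant factors.

## Appendix A. The explicit gain formulas

The shifts also lead directly to Propositions 2, 4 and 6 of Palubeckis (2015). Add fixed dummy facilities $0$ and $n+1$ at the ends of the row, with zero lengths, flows and clearances. With $p=(1,\dots,n)$, his notation is

$$\lambda_i=L_i/2,\qquad c_m=\sum_{i\le m<j}w_{ij},\qquad c_m^{\pm}=c_m\pm c_{m-1},$$

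and, for $l\ge k$,

$$a_{kl}=\sum_{k<j\le l}w_{kj},\qquad b_{kl}=a_{kl}h_{lk}+\sum_{k<i<l}a_{ki}h_{i,i+1}=\sum_{k<j\le l}w_{kj}(x_l-x_j+h_{lk}).$$

The last equality exchanges the order of summation. For $l<k$, the mirror-image definition gives $b_{kl}=\sum_{l\le j<k}w_{kj}(x_j-x_l+h_{kl})$. In both cases, $b_{kl}$ is the new cost between $k$ and the block it passes when it is placed immediately beyond $l$.

Let $y$ be the coordinates after a move. Put $t_i=y_i-x_i$, and let

$$\theta_m=t_{m+1}-t_m=y_{m+1}-y_m-h_{m,m+1},$$

which vanishes inside a block. The distance between $i<j$ changes by $t_j-t_i=\theta_i+\dots+\theta_{j-1}$, plus $2(y_i-y_j)$ if their order is reversed. Multiplying by $w_{ij}$ and summing gives

$$F(q)-F(p)=2R+\sum_{m=0}^{n} c_m\theta_m, \tag{7}$$

where $R$ is the cost in $q$ of the reversed pairs.

**Interchange of $k<l$.** Put $\mu=\lambda_k-\lambda_l$ and

$$\gamma^0=\gamma_{k-1,l}-\gamma_{k-1,k},\quad \gamma^1=\gamma_{l,k+1}-\gamma_{k,k+1},\quad \gamma^2=\gamma_{l-1,k}-\gamma_{l-1,l},\quad \gamma^3=\gamma_{k,l+1}-\gamma_{l,l+1},$$

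except that $\gamma^1=\gamma_{lk}-\gamma_{kl}$ and $\gamma^2=0$ when $l=k+1$. In $P\,l\,M\,k\,Q$, the interchanged facilities are at distance $E=x_l-x_k+\gamma^1+\gamma^2$, and $R=w_{kl}E+b_{k,l-1}+b_{l,k+1}$. For $l>k+1$, the values of $\theta$ at $k-1$, $k$, $l-1$, $l$ are

$$E-\mu+\gamma^0,\qquad -E-\mu+\gamma^1,\qquad -E+\mu+\gamma^2,\qquad E+\mu+\gamma^3 .$$

For $l=k+1$, the outer two are the same, and $\theta_k=-E-h_{kl}=-2E+\gamma^1$ is the sum of the middle two. By (7), the gain is

$$(c_l^--c_k^-+2w_{kl})E+2(b_{k,l-1}+b_{l,k+1})+\mu(c_l^+-c_k^+)+c_{k-1}\gamma^0+c_k\gamma^1+c_{l-1}\gamma^2+c_l\gamma^3 .$$

This is his formula (15).

**Insertion of $k$ at position $l>k$.** Placing a facility $v$ between neighbors $i$ and $j$ separates them by an additional

$$G(i,v,j)=h_{iv}+h_{vj}-h_{ij}=L_v+\gamma_{iv}+\gamma_{vj}-\gamma_{ij}.$$

Keep facilities $0,\dots,k-1$ fixed. The block $(k,l]$ then shifts by $-G(k-1,k,k+1)$, and $\theta_l=G(l,k,l+1)$. Facility $k$ shifts by

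$$T_l=x_l-x_{k+1}+\lambda_{k+1}+\lambda_l+\gamma_{k-1,k+1}+\gamma_{lk}-\gamma_{k-1,k}.$$

Since $R=b_{kl}$, equation (7) gives the gain

$$\delta(k,l)=2b_{kl}-c_k^-T_l-c_k\,G(k-1,k,k+1)+c_l\,G(l,k,l+1). \tag{8}$$

With $T_l$ and $G$ written out, this is his formula (24).

**The insertion recurrence.** Set $\delta(k,k)=T_k=0$. Let $u$ be the left neighbor of $k$ just before it passes $l$, so $u=k-1$ if $l=k+1$, and $u=l-1$ otherwise. Passing $l$ moves $k$ a further $G(u,l,k)$ away from the facilities already on its left. Hence

$$T_l-T_{l-1}=G(u,l,k),\qquad b_{kl}-b_{k,l-1}=w_{kl}h_{lk}+a_{k,l-1}G(u,l,k).$$

Formula (8) holds for $\delta(k,l-1)$ with last term $c_{l-1}G(u,k,l)$, including when $l=k+1$. Subtracting gives

$$\delta(k,l)-\delta(k,l-1)=2w_{kl}h_{lk}+(2a_{k,l-1}-c_k^-)\,G(u,l,k)-c_{l-1}G(u,k,l)+c_l\,G(l,k,l+1).$$

With $h$ and $G$ written out, this is his formula (26), in which $e_l=a_{kl}$.

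Finally, as Palubeckis observes, reversing the row and transposing $\Gamma$ preserves (1). This turns (24) and (26) into his formulas (25) and (27) for leftward insertions. □
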